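\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hent}{\mathcal{H}}
\newcommand{\amb}{\mathcal{U}}
\newcommand{\nominal}{\bar P_b}
\newcommand{\Vmm}{V_{\mathrm{maximin}}}
\newcommand{\Vbr}{V_{\mathrm{BR}}}
\newcommand{\Vup}{\overline V}

\title{One Comparison, Two Bounds:\\ A Short Proof of the Safety Sandwich}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that is unsure of its environment can hedge against a set of models that shrinks as it learns. What is such a plan worth? Ganguly and K\v{r}et\'{\i}nsk\'y answer with the \emph{Safety Sandwich}: at least the value of an agent that never relaxes its caution, and at most the average value of an agent that is told the truth. The existing proofs first establish a contraction and then reason about the values of policies. We show that neither step is needed. A comparison argument of a few lines reduces each half of the sandwich to a single Bellman backup, and uses only that play terminates. The same two ingredients show that the planning problem is well posed. As a by-product, the distance to the ceiling is at most a constant times the belief entropy, and a worked example shows that this order is exact.
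\end{abstract}

\section{The Problem: Bracketing a Value That Depends on Belief}

Picture a robot on a bridge that may or may not be sound. While in doubt it should distrust its model, and as evidence arrives it should distrust it less. The RATTL framework of Ganguly and K\v{r}et\'{\i}nsk\'y~\cite{gk} models this with an adversary whose budget is proportional to the entropy of the robot's belief. The resulting value solves a max--min equation on a continuum of beliefs. Its central guarantee, the Safety Sandwich~\cite[Theorem~2]{gk}, places that value between a floor and a ceiling that are easier to interpret.

We know of two proofs. The original one builds a weighted norm from hitting times and applies Banach's theorem to two operators. It then uses minimax shortest-path theory to pass from fixed points to policies, and identifies two trajectory laws by induction. A companion paper~\cite[Appendix~D]{gk2} is briefer. It cites a contraction theorem, introduces a third, Bayesian operator with its own fixed point, and invokes the nonnegative value of information without proof. The proof below needs no contraction, no third operator, and no representation of the fixed point by policies. \textbf{One backup cannot lower the floor or raise the ceiling, and that is enough.}

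\paragraph{Contributions.} (i) We give a short, direct proof of the Safety Sandwich that uses only the first of its three assumptions (Theorem~\ref{thm:sandwich}). (ii) We construct the fixed points by the same means, so that no result of~\cite{gk} enters the proof (Theorem~\ref{thm:exist}). (iii) As a supplement, we bound the gap to the ceiling by the belief entropy (Theorem~\ref{thm:gap}) and show that the order is sharp (\S\ref{sec:bridge}). The tools are classical and are credited in \S\ref{sec:related}.

\section{RATTL: The Model, the Floor, and the Ceiling}

\paragraph{Setting.} We use the model of~\cite{gk}. The sets $\mathcal S$ of states, $\mathcal A$ of actions and $\mathcal Z$ of hidden types are finite, and type $z$ has kernel $P(\cdot\mid s,a,z)$. The agent earns $r(s,a)$ per step, undiscounted, until it enters a terminal state $s\in\mathcal T\subset\mathcal S$, where it earns $r(s)$. All rewards are at most $R$ in absolute value. A belief $b\in\Delta(\mathcal Z)$ has entropy $\Hent(b)=-\sum_z b(z)\ln b(z)$ and nominal kernel $\nominal(\cdot\mid s,a)=\sum_z b(z)P(\cdot\mid s,a,z)$. The posterior $\psi$ is given by Bayes' rule,
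\begin{equation}\label{eq:bayes}
\nominal(s'\mid s,a)\,\psi(b,s,a,s')(z)=b(z)\,P(s'\mid s,a,z).
\end{equation}
Where $\nominal(s'\mid s,a)=0$, fix the belief $\psi(b,s,a,s')$ arbitrarily. Both sides of~\eqref{eq:bayes} then vanish, so the identity always holds.

\begin{definition}[Ambiguity sets and backups]
Fix $\beta>0$ and a metric $d$ on $\mathcal S$. Let $\amb(b\mid s,a)$ and $\amb_{\max}(b\mid s,a)$ be the closed $1$-Wasserstein balls in $\Delta(\mathcal S)$ with center $\nominal(\cdot\mid s,a)$ and radii $\beta\Hent(b)$ and $\beta\ln|\mathcal Z|$. When $(s,b,a)$ is understood, write
\[
QV=\sum_{s'}Q(s')\,V\big(s',\psi(b,s,a,s')\big).
\]
Let $\B$ be the set of bounded $V:\mathcal S\times\Delta(\mathcal Z)\to\mathbb R$ equal to $r(s)$ at terminal $s$. The operator $\T:\B\to\B$ is given at non-terminal $s$ by
\[
(\T V)(s,b)=\max_a\Big[r(s,a)+\min_{Q\in\amb(b\mid s,a)}QV\Big],
\]
and $\T_{\max}$ is defined likewise from $\amb_{\max}$. The minima are attained because the balls are compact.
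\end{definition}

The RATTL value $V^*$ and the \emph{floor} $\Vmm$ are the fixed points in $\B$ of $\T$ and $\T_{\max}$. The \emph{ceiling} is
\[
\Vup(s,b)=\sum_z b(z)\,\Vbr(s,z),
\]
where $\Vbr(\cdot,z)$ is the optimal value of the ordinary MDP with known type $z$.

\paragraph{Assumptions.} A \emph{move} at a non-terminal $(s,b)$ is a pair $(a,Q)$ with $Q\in\amb(b\mid s,a)$. It leads to $(s',\psi(b,s,a,s'))$ with probability $Q(s')$. Choosing a move after each history produces a \emph{play} $(s_n,b_n)$, which we stop at the time $\tau$ when it enters $\mathcal T$. Each move has finitely many outcomes, so no measurability questions arise.

\begin{assumption}[Properness]\label{ass:proper}
Every play has $\tau<\infty$ almost surely.
\end{assumption}
\begin{assumption}[Uniform reachability]\label{ass:unif}
For some $m\ge1$ and $\eta>0$, every play has $\Pr(\tau\le m)\ge\eta$.
\end{assumption}

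\noindent The third assumption of~\cite{gk}, identifiability of the types, will not be needed. Assumption~\ref{ass:unif} gives $\Pr(\tau>km)\le(1-\eta)^k$, so it implies Assumption~\ref{ass:proper} and $\E[\tau]\le W:=m/\eta$.

At a point-mass belief $\delta_z$ the radius is zero and the belief never changes, so the plays are those of the type-$z$ MDP. A finite MDP in which every policy terminates almost surely has a finite optimal value, attained from all states by one stationary deterministic policy~\cite{bt}. Thus $\Vup\in\B$ under Assumption~\ref{ass:proper}. (Under Assumption~\ref{ass:unif} this is already clear from $\E[\tau]\le W$.)

\section{Theoretical Guarantees}

\begin{lemma}[Comparison]\label{lem:comp}
Under Assumption~\ref{ass:proper}, if $u,v\in\B$ satisfy $u\le\T u$ and $\T v\le v$, then $u\le v$.
\end{lemma}
\begin{proof}
At each non-terminal $(s,b)$, take an action $a$ that attains the maximum in $\T u$, and then a $Q\in\amb(b\mid s,a)$ that minimizes $Qv$. Then $u(s,b)\le r(s,a)+Qu$ and $v(s,b)\ge r(s,a)+Qv$. So $f=u-v$ satisfies $f(s,b)\le Qf$, and it vanishes at terminal states. Playing these moves for $n$ steps gives
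\begin{equation}\label{eq:iterate}
f(s,b)\le\E[f(s_n,b_n)]\le\|f\|_\infty\Pr(\tau>n),
\end{equation}
and the right side tends to $0$.
\end{proof}

\begin{theorem}[Safety Sandwich]\label{thm:sandwich}
Under Assumption~\ref{ass:proper}, any fixed points $V^*,\Vmm\in\B$ of $\T,\T_{\max}$ satisfy
\[
\Vmm(s,b)\ \le\ V^*(s,b)\ \le\ \sum_z b(z)\,\Vbr(s,z)\qquad\text{for all }(s,b).
\]
\end{theorem}
\begin{proof}
\emph{Lower bound.} We have $\amb\subseteq\amb_{\max}$ because $\Hent(b)\le\ln|\mathcal Z|$. Hence $\Vmm=\T_{\max}\Vmm\le\T\Vmm$. Apply Lemma~\ref{lem:comp} to $(\Vmm,V^*)$.

\emph{Upper bound.} For every non-terminal $(s,b)$ and every $a$, Bayes' rule~\eqref{eq:bayes} gives
\begin{equation}\label{eq:ceiling}
r(s,a)+\nominal\Vup=\sum_z b(z)\Big[r(s,a)+\sum_{s'}P(s'\mid s,a,z)\,\Vbr(s',z)\Big]\le\Vup(s,b),
\end{equation}
since the bracket is what one earns against the known type $z$ by playing $a$ and then optimally. Each ball contains its center, so $\T\Vup\le\Vup$. Apply Lemma~\ref{lem:comp} to $(V^*,\Vup)$.
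\end{proof}

This proves the inequality. Uniform reachability serves to guarantee that a fixed point exists.

\begin{theorem}[Well-posedness]\label{thm:exist}
Under Assumption~\ref{ass:unif}, $\T$ has exactly one fixed point in $\B$. So does $\T_{\max}$, if the assumption holds for moves from $\amb_{\max}$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:comp} gives uniqueness. Since $\T$ is monotone and $\T\Vup\le\Vup$ by~\eqref{eq:ceiling}, the functions $V_n=\T^n\Vup$ decrease. Unrolling the $n$ backups along their optimizing moves gives a play with
\[
V_n(s,b)=\E\Big[\sum_{t<\min(\tau,n)}r(s_t,a_t)+\Vup(s_n,b_n)\Big]\ge-RW-\|\Vup\|_\infty.
\]
So $V_n$ has a pointwise limit $V\in\B$. The backup at $(s,b)$ is a $1$-Lipschitz function of finitely many values of its argument, so $V_{n+1}=\T V_n$ yields $V=\T V$. Neither this argument nor Lemma~\ref{lem:comp} uses the value of the radius, so both apply to $\T_{\max}$.
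\end{proof}

\begin{remark}[Relation to the original statement]
Theorems~\ref{thm:sandwich} and~\ref{thm:exist} together give~\cite[Theorem~2]{gk} in full. The proof there obtains $\Vmm$ by applying the reachability assumption to the larger balls, as we do in Theorem~\ref{thm:exist}. If reachability is assumed only for $\amb$, then $\T_{\max}$ may have no fixed point (Appendix~\ref{app:examples}), and Theorem~\ref{thm:sandwich} still covers every fixed point in $\B$ that it does have. Avoiding the contraction has a second benefit: the weights in~\cite[Theorem~1]{gk} depend only on the state, and in general they must also depend on the belief (Appendix~\ref{app:examples}).
\end{remark}

The next result is not needed for the sandwich. It measures how fast the value approaches the ceiling as the belief sharpens.

\begin{theorem}[Entropy controls the gap]\label{thm:gap}
Under Assumption~\ref{ass:unif}, put $M=R(W+1)$ and $K=2\beta\|V^*\|_\infty/\min_{s\ne s'}d(s,s')$. Then for all $(s,b)$,
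\[
0\le\Vup(s,b)-V^*(s,b)\le(2M+KW)\,\Hent(b).
\]
In particular, $V^*(s,b_t)\to\Vbr(s,z^*)$ whenever $b_t\to\delta_{z^*}$.
\end{theorem}

\noindent The proof, in Appendix~\ref{app:gap}, is one more use of~\eqref{eq:iterate}. It needs no Lipschitz condition on $\psi$, unlike the continuity argument in~\cite[Appendix~C]{gk}.

\section{Worked Example: The Gap on the Ambiguous Bridge}\label{sec:bridge}

In the bridge problem of~\cite[\S6]{gk}, the goal pays $100$ and a fall pays $-1000$. We take $\beta=1$ and all distances equal to $1$. \textsc{Crawl} costs $20$ and leads to the goal under both types. \textsc{Sprint} costs $1$ and leads to the goal under the benign type and to a fall under the other. The informed values are $99$ and $80$, so $\Vup=80+19\alpha$, where $\alpha=b(\text{benign})$.

The adversary moves mass $\Hent(b)$ from the goal to the fall, or all of the goal's mass if there is less. For $\alpha\ge1081/1100$ the agent sprints, and $V^*=-1001+1100(\alpha-\Hent(b))$. On that range
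\[
\Vup-V^*=1081(1-\alpha)+1100\,\Hent(b).
\]
So the order $\Hent(b)$ in Theorem~\ref{thm:gap} cannot be improved. In particular, $V^*$ need not be Lipschitz in $b$ near a point mass.

\section{Related Work}\label{sec:related}

The model and the Safety Sandwich are due to Ganguly and K\v{r}et\'{\i}nsk\'y~\cite{gk,gk2}, and we keep their two observations that the balls are nested and contain the nominal kernel. The ceiling is the fully observable bound of POMDP planning, a close relative of the QMDP bound of Littman et al.~\cite{lck}. Checking such a bound through one backup, as in~\eqref{eq:ceiling}, is standard for discounted POMDPs, where it is combined with monotonicity and contraction; see Hauskrecht~\cite{haus}. Krale et al.~\cite{krale} carry POMDP upper bounds over to robust POMDPs, and Heck et al.~\cite{heck} certify upper bounds by one backup in finite undiscounted robust MDPs. Lemma~\ref{lem:comp} is the classical martingale proof of a maximum principle, familiar from tug-of-war games~\cite{pssw}, and existence by monotone iteration is equally classical. Finite-state shortest-path problems and games are treated by Bertsekas and Tsitsiklis~\cite{bt} and by Patek and Bertsekas~\cite{pb}. We claim none of these techniques. Our contribution is to see that a direct comparison on state--belief pairs replaces both the contraction and the policy arguments in the earlier proofs, and that it also yields the entropy bound.

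\section{Limitations and Conclusion}

\paragraph{Limitations.} (a) \emph{Existence.} The sandwich needs only properness, but our construction of the fixed points uses uniform reachability, as the original does. (b) \emph{Scope.} Theorem~\ref{thm:gap} turns concentration of the belief into convergence of the value. We do not revisit when or how fast the belief concentrates, nor the risk-measure identities of~\cite{gk}.

\paragraph{Conclusion.} The floor satisfies $\Vmm\le\T\Vmm$ because the balls are nested. The ceiling satisfies $\T\Vup\le\Vup$ by Bayes' rule. When every play terminates, these two one-step inequalities imply the Safety Sandwich.

\appendix

\section{Full Proof of Theorem~\ref{thm:gap}}\label{app:gap}

The left inequality is Theorem~\ref{thm:sandwich}. For the right one, note that a function on $\mathcal S$ bounded in absolute value by $\|V^*\|_\infty$ is $(K/\beta)$-Lipschitz for $d$. Integrating against an optimal coupling gives $QV^*\ge\nominal V^*-K\Hent(b)$ for every move $(a,Q)$. Hence, for every non-terminal $(s,b)$ and every $a$,
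\begin{equation}\label{eq:penalty}
V^*(s,b)\ge r(s,a)-K\Hent(b)+\nominal V^*.
\end{equation}

Fix a policy $\pi:\mathcal S\to\mathcal A$, with value $V^\pi_z$ against type $z$, and fix $c\in\Delta(\mathcal Z)$ of full support. Let $g_z$ be the value of $\pi$ against type $z$ when every step costs an extra $K\ln(1/c(z))$. Since $\E[\tau]\le W$, it is finite and $g_z\ge V^\pi_z-KW\ln(1/c(z))$. Put $G(s,b)=\sum_z b(z)g_z(s)$, so that $G\in\B$. With $a=\pi(s)$, conditioning on the first step and using~\eqref{eq:bayes} gives
\[
G(s,b)=r(s,a)-K\sum_z b(z)\ln\frac1{c(z)}+\nominal G\ \le\ r(s,a)-K\Hent(b)+\nominal G.
\]
The last step is Gibbs' inequality, $\sum_z b(z)\ln(1/c(z))\ge\Hent(b)$. Subtracting~\eqref{eq:penalty}, we see that $f=G-V^*$ satisfies $f(s,b)\le\nominal f$. It is bounded and vanishes at terminal states, so~\eqref{eq:iterate}, applied to the moves $(\pi(s),\nominal)$, gives $G\le V^*$. Now fix $(s,b)$ and let $c\to b$ to obtain
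\[
V^*(s,b)\ge\sum_z b(z)V^\pi_z(s)-KW\Hent(b).
\]

Finally, let $y$ be a most likely type under $b$, and choose $\pi$ optimal against $y$. All values against a known type lie in $[-M,M]$, so $\Vup(s,b)-\sum_z b(z)V^\pi_z(s)\le2M(1-b(y))$. The claim follows from $1-b(y)\le\ln(1/b(y))\le\Hent(b)$. \hfill$\square$

\section{Details for Remark 1}\label{app:examples}

Both examples have one action, two distinct types, $\beta=1$, and all distances equal to $1$, so the Wasserstein distance is total variation. As throughout, the assumptions refer to plays in which the belief follows $\psi$.

\paragraph{The floor needs its own reachability.} Take one non-terminal state $s$, with step reward $-1$, and one terminal state. The two types terminate with probabilities $1/2$ and $1$. If the second type has weight $\alpha$, every move terminates with probability at least
\[
\tfrac{1+\alpha}{2}-\Hent(b)\ \ge\ -\ln\big(e^{-1/2}+e^{-1}\big)\ >\ 0,
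\]
by Gibbs' inequality. So Assumption~\ref{ass:unif} holds for $\amb$ with $m=1$. At $\alpha=0$, however, the radius $\ln2>1/2$ of $\amb_{\max}$ lets the adversary stay at $(s,b)$ with certainty. A fixed point of $\T_{\max}$ would then satisfy $V(s,b)\le-1+V(s,b)$, which is impossible.

\paragraph{Contraction weights must depend on the belief.} Take states $1,2$ and a terminal state $g$. Type $A$ moves $1\to2\to g$, and type $B$ moves $2\to1\to g$. Every move lands in the nominal support with probability at least $1-\ln2$. It then either terminates, or reveals the type and terminates one step later. So Assumption~\ref{ass:unif} holds with $m=2$.

Let $w$ be any positive weight on $\{1,2\}$, and let $\|f\|_w=\sup_{s\ne g,\,b}|f(s,b)|/w(s)$. By symmetry assume $w(2)\ge w(1)$. If $V,V'\in\B$ differ by $w(s)$ at all non-terminal $(s,b)$, then
\[
\|V-V'\|_w=1\qquad\text{and}\qquad(\T V-\T V')(1,\delta_A)=w(2)\ge w(1).
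\]
Thus $\T$ is not a contraction in any such norm.

The modulus stated in~\cite[Theorem~1]{gk} is recovered by using the weight $w(s,b)=\sup\E[\tau]$, with the supremum over plays from $(s,b)$. This weight is $0$ at terminal states and lies in $[1,W]$ elsewhere. Conditioning on the first move gives $1+Qw\le w(s,b)$ for every move. Therefore
\[
|\T V-\T V'|(s,b)\le\sup_{(a,Q)}Q|V-V'|\le\|V-V'\|_w\,\big(w(s,b)-1\big)\le\big(1-\tfrac1W\big)\|V-V'\|_w\,w(s,b).
\]

\begin{thebibliography}{9}

\bibitem{bt} D.~P. Bertsekas and J.~N. Tsitsiklis. An analysis of stochastic shortest path problems. \emph{Mathematics of Operations Research}, 16(3):580--595, 1991.

\bibitem{gk} D.~K. Ganguly and J.~K\v{r}et\'{\i}nsk\'y. Quantifying risk under evolving uncertainty: Belief-dependent robustness for safe sequential decision making. arXiv:2608.17574, 2026.

\bibitem{gk2} D.~K. Ganguly and J.~K\v{r}et\'{\i}nsk\'y. Robust risk under evolving uncertainty: A Wasserstein counterpart of the entropic value-at-risk. arXiv:2608.19073, 2026.

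\bibitem{haus} M.~Hauskrecht. Value-function approximations for partially observable Markov decision processes. \emph{Journal of Artificial Intelligence Research}, 13:33--94, 2000.

\bibitem{heck} L.~Heck, K.~Phalakarn, Y.~C. Tsai, S.~Akshay, and S.~Junges. Solving undiscounted robust MDPs with general uncertainty sets. arXiv:2612.07599, 2026.

\bibitem{krale} M.~Krale, E.~M. Bovy, M.~F.~L. Galesloot, T.~Sim\~ao, and N.~Jansen. On evaluating policies for robust POMDPs. In \emph{Advances in Neural Information Processing Systems 38}, 2025.

\bibitem{lck} M.~L. Littman, A.~R. Cassandra, and L.~P. Kaelbling. Learning policies for partially observable environments: Scaling up. In \emph{International Conference on Machine Learning}, 1995.

\bibitem{pb} S.~D. Patek and D.~P. Bertsekas. Stochastic shortest path games. \emph{SIAM Journal on Control and Optimization}, 37(3):804--824, 1999.

\bibitem{pssw} Y.~Peres, O.~Schramm, S.~Sheffield, and D.~B. Wilson. Tug-of-war and the infinity Laplacian. \emph{Journal of the American Mathematical Society}, 22(1):167--210, 2009.

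\end{thebibliography}

\end{document}
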